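# Good on Rows, Bad on Lines: The Sample Complexity of Agnostic Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilling a known teacher into a class of students requires no labels, but it does require unlabeled inputs, and known dimensions do not determine how many. In this paper, we answer this question of Boix-Adserà (2024) for every countable input space and every bounded measure of disagreement. We introduce a scale-sensitive combinatorial dimension and prove that agnostic distillation is possible if and only if it is finite at every scale. An averaged version gives the sample complexity up to constant factors in size and scale, and an additive $O(1/\varepsilon)$ term. We then show that neither a scale-free parameter nor shattering by product sets can play this role. The results also characterize learnability in Vapnik's general setting over countable domains, including proper multiclass learning.

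## 1 Introduction

Large models are routinely replaced by smaller ones trained to imitate them (Buciluă et al., 2006; Hinton et al., 2015). The teacher can be evaluated anywhere, so the only statistical unknown is the distribution of the inputs. When no student reproduces the teacher exactly, this distribution decides which student is best. Agnostic distillation is the task of finding a nearly best student from unlabeled inputs.

Ben-David and Ben-David (2011) studied this task for binary labels and classified its possible dependence on the accuracy. Boix-Adserà (2024) developed a general theory of distillation. He bounded the agnostic sample complexity by the VC dimension of the Pareto-optimal students, showed that this dimension can be infinite for easy problems, and asked for a combinatorial characterization.

One difficulty is that adding students can make the problem easier. Another is that distillation contains the EMX problem, whose learnability over the real line is independent of ZFC (Ben-David et al., 2019). That obstruction needs an uncountable domain. It leaves open the case of inputs that are finite strings, which covers all digital data.

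| Criterion | Sufficient | Necessary | Defined by finite configurations of inputs |
|---|:-:|:-:|:-:|
| VC dimension of the students | ✓ | ✗ | ✓ |
| VC dimension of the Pareto frontier | ✓ | ✗ | ✓ |
| Existence of a stable rule or a compression scheme | ✓ | ✓ | ✗ |
| Shattering by product sets (Theorem 10) | ✗ | ✓ | ✓ |
| **Our dimensions** (Theorems 4 and 6) | ✓ | ✓ | ✓ |

*Table 1: Criteria for agnostic distillation over countable input spaces.*

In this paper, we give a characterization for all countable input spaces. The obstruction to distillation is a finite array of inputs. Every row of the array is served well by some student. Yet whenever one entry of a row is hidden, every student does badly on the possible values of that entry.

Our main results are stated in Section 3. The largest row length of such an array determines the sample complexity up to a factor $\tilde O(1/\varepsilon^2)$, as the VC dimension does in agnostic classification. An averaged version removes this factor. On finite input spaces, a simpler criterion suffices up to a logarithm of the domain size. In Section 4, we show that the main features of the definition are necessary.

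## 2 Background and Notation

Let $\mathcal X$ be a countable input space, $\mathcal F$ a class of teachers and $\mathcal G$ a nonempty class of students. A function $\Delta$ with values in $[0,1]$ measures the disagreement between two outputs. Given a teacher $f$, a student $g$ has the disagreement vector
$$\ell_g\in[0,1]^{\mathcal X},\qquad \ell_g(x)=\Delta(g(x),f(x)).$$
For a finite measure $P$ on $\mathcal X$, we write
$$\langle P,y\rangle=\sum_xP(x)y(x),\qquad \mathrm{opt}(P)=\inf_{g\in\mathcal G}\langle P,\ell_g\rangle .$$
For a finite sequence $s$ of inputs, $\mathrm{opt}(s)$ refers to its empirical distribution. The function $\mathrm{opt}$ is concave and positively homogeneous. On probability measures, it is 1-Lipschitz in total variation.

**Definition 1.** The sample complexity $N(\varepsilon)$ is the least $n$ for which a randomized algorithm, given $f$ and $n$ i.i.d. inputs from $\mathcal D$, returns $\hat g\in\mathcal G$ with
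$$\mathbb E\langle\mathcal D,\ell_{\hat g}\rangle\le\mathrm{opt}(\mathcal D)+\varepsilon$$
for every $f\in\mathcal F$ and every distribution $\mathcal D$. It is infinite if there is no such $n$.

One may instead require excess disagreement at most $\varepsilon$ with probability $1-\delta$. By Markov's inequality, repetition and validation, the resulting complexity $N(\varepsilon,\delta)$ satisfies
$$N(\varepsilon+\delta)\le N(\varepsilon,\delta)\le\lceil\log_2(2/\delta)\rceil\,N(\varepsilon/4)+O\big(\varepsilon^{-2}\ln(2/\delta)\big).$$
We therefore work with expectations.

### 2.1 Sample Compression

A predictor that can be rebuilt from a few sample points generalizes (Littlestone and Warmuth, 1986). David et al. (2016) showed that learnability with a general bounded loss is equivalent to approximate compression. Shalev-Shwartz et al. (2010) gave a similar equivalence with stability. Both results turn one kind of algorithm into another, and neither identifies the configurations of inputs that make a problem hard.

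### 2.2 Pseudo-Cubes

A pseudo-cube is a finite set of label sequences in which every coordinate of every sequence can be changed without leaving the set. Pseudo-cubes were introduced by Daniely and Shalev-Shwartz (2014), and they characterize improper multiclass learning (Brukhim et al., 2022). Attias et al. (2023) studied a scale-sensitive version for regression.

Our arrays borrow this replacement property, together with the reference levels of fat-shattering (Kearns and Schapire, 1994). Here, however, the input itself is replaced, and the possible replacements must defeat every student.

### 2.3 Other Theoretical Frameworks

Leave-one-out prediction has been a source of optimal learners since Haussler et al. (1994). Asilis et al. (2024) proved a compactness theorem for improper leave-one-out learning. For proper learning over arbitrary sets, Asilis et al. (2025) showed that learnability is neither monotone nor local, and can be undecidable. Lechner and Ben-David (2024) ruled out scale-free dimensions for several other learning tasks.

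## 3 Dimension-Based Bounds

We first define the dimension and describe three use cases. We then state the characterization, its sharp form, and a simplification for finite input spaces. All proofs for this section are in Appendix B.

**Definition 2.** Let $V$ be a finite set of symbols, each standing for an input. Several symbols may stand for the same input. An *array of order $d$* is a nonempty set $B\subseteq V^d$, whose elements are its *rows*. The *line* through a row $b$ in direction $i$ is
$$\Lambda_i(b)=\{v\in V:(b_1,\dots,b_{i-1},v,b_{i+1},\dots,b_d)\in B\}.$$

We apply $\ell_g$ and $\mathrm{opt}$ to symbols through the inputs they stand for. We write $b_{-i}$ for $b$ without its $i$-th entry.

**Definition 3.** For $\gamma>0$, an array is a *$\gamma$-witness* if there are allowances $r:V\to[0,1]$ with the following two properties.

- **Rows.** For every row $b$, some student $g$ has $\ell_g(b_i)\le r(b_i)$ for all $i$.
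- **Lines.** For every line $\Lambda$ and every student $g$,
$$\frac1{|\Lambda|}\sum_{v\in\Lambda}\big(\ell_g(v)-r(v)\big)\ge\gamma .$$

The *distillation dimension* $\dim_\gamma$ is the supremum of the orders of $\gamma$-witnesses, over all teachers. It is zero if there are none.

**Use case #1: Hard labels.** Take $\Delta(a,a')=\mathbf 1[a\ne a']$. With zero allowances, each row is matched perfectly by some student, while every student errs on a $\gamma$ fraction of each line. An allowance of one excuses a symbol, which accounts for the errors of the best student.

**Use case #2: Soft labels.** The models may output class probabilities, with $\Delta$ the total variation distance or a clipped and rescaled cross-entropy.

**Use case #3: Proper learning.** Our proofs use nothing about the vectors $\ell_g$ except that they lie in $[0,1]^{\mathcal X}$. They therefore apply to every learning problem with a bounded loss and countably many possible examples. Taking examples $(x,y)$ and $\ell_g(x,y)=\mathbf 1[g(x)\neq y]$ gives proper agnostic multiclass learning.

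### 3.1 A Combinatorial Characterization

**Theorem 4.** There is a universal constant $C$ such that, for every $\varepsilon\in(0,1)$,
$$\dim_{5\varepsilon}\le\max\{60N(\varepsilon),\,240\ln(1/\varepsilon)\}
\qquad\text{and}\qquad
N(\varepsilon)\le C\,\frac{(\dim_{\varepsilon/2}+1)\ln(2/\varepsilon)}{\varepsilon^2}.$$
In particular, $N(\varepsilon)$ is finite for every $\varepsilon$ if and only if $\dim_\gamma$ is finite for every $\gamma>0$.

The upper bound starts from a weak hypothesis, since a single line can disqualify an array. By linear programming duality, the absence of a witness yields a leave-one-out rule with uncontrolled confidence weights. These weights suffice to select, from any sample, a compressed surrogate that competes with the best student. The surrogate need not be a student, and a few more unlabeled inputs convert it into one.

### 3.2 A Sharp Characterization

We now ask that rows be easier than lines only on average.

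**Definition 5.** With $b$ a uniform row and $i$ a uniform direction, the *gap* of an array is
$$\mathrm{gap}(B)=\mathbb E\big[\mathrm{opt}(\Lambda_i(b))-\mathrm{opt}(b)\big].$$
The *mean dimension* $\mathrm{mdim}_\gamma$ is the supremum, over all teachers, of the orders of arrays with gap at least $\gamma$. It is zero if there are none.

**Theorem 6.** For every $\varepsilon\in(0,1)$,
$$\mathrm{mdim}_{5\varepsilon}\le\max\{60N(\varepsilon),\,240\ln(1/\varepsilon)\}
\qquad\text{and}\qquad
N(\varepsilon)\le\mathrm{mdim}_{\varepsilon/2}+\frac4\varepsilon .$$

The second inequality is a minimax argument, and the main work is in the first. Sampling uniformly from a hidden row loses a factor $\varepsilon$, because a student may fit the entries it has seen. We avoid this loss by giving the entries independent exponential weights. The best student then gains at least as much from the true weights as the algorithm gains from the observed counts.

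### 3.3 Finite Input Spaces

Define the *optimism* of the best empirical disagreement by
$$\beta(m)=\sup_{f,\mathcal D}\Big(\mathrm{opt}(\mathcal D)-\mathop{\mathbb E}_{S\sim\mathcal D^m}\mathrm{opt}(S)\Big),$$
and let $M(\varepsilon)$ be the least $m\ge1$ with $\beta(m)\le\varepsilon$.

**Theorem 7.** If $\mathcal X$ is finite, then for every $\varepsilon\in(0,1)$,
$$M(5\varepsilon)\le1+\max\{60N(\varepsilon),\,240\ln(1/\varepsilon)\}
\qquad\text{and}\qquad
N(\varepsilon)\le M(\varepsilon/4)\Big(1+\frac{8\ln|\mathcal X|}{\varepsilon^2}\Big)+\frac4\varepsilon .$$

Optimism concerns only the value of the empirical minimum. It can vanish even when some empirical minimizers overfit badly, as happens when $\mathcal G$ contains all functions.

## 4 Examples and Separations

All examples use hard labels and the constant teacher $f\equiv1$. Their proofs are in Appendix C.

In a *group problem*, $\mathcal X$ is partitioned into finite groups of size at least two. The students are the binary functions that vanish at exactly one input of each group. The product of $k$ groups of size $s$, with zero allowances, is a $(1/s)$-witness of order $k$.

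### 4.1 The Dependence on the Accuracy

**Proposition 8.** The group problem with $k$ groups of size two has $\dim_\gamma=k$ for all $\gamma\le1/2$, and $N(\varepsilon)=\Theta(k/\varepsilon^2)$ for small $\varepsilon$.

The factor $\varepsilon^{-2}$ in Theorem 4 is therefore necessary.

### 4.2 The Need for a Scale

**Proposition 9.** For every sequence $(a_j)_{j\ge1}$, some group problem has $N(\varepsilon)<\infty$ for all $\varepsilon$, and $N(2^{-j}/5)\ge a_j$ for all $j$.

Suppose that an integer parameter $k$ were finite for all distillable problems and gave a bound $N(\varepsilon)\le F(k,\varepsilon)$. Choosing $a_j>\max_{k\le j}F(k,2^{-j}/5)$ gives a contradiction. This diagonal argument follows Lechner and Ben-David (2024).

These problems also have a Pareto frontier of infinite VC dimension. The earlier upper bound is then infinite, while ours are finite.

### 4.3 The Need for General Arrays

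Classical shattering corresponds to *product arrays* $A_1\times\dots\times A_d$. These do not suffice.

**Theorem 10.** There is a problem on a countable input space such that:

1. $\dim_{1/2}=\infty$, and hence $N(1/10)=\infty$;
2. $\beta(m)=O\big((\ln(m+1)/m)^{1/3}\big)$;
3. for every $\gamma>0$, the product arrays with gap at least $\gamma$ have bounded order.

In this problem, the best achievable disagreement can be estimated at a polynomial rate, uniformly over distributions. Yet no sample size suffices to find a student that approaches it. Its finite restrictions show that Theorem 7 must depend on $|\mathcal X|$.

**Remark.** Countability is where the EMX obstruction is avoided. If the students are the indicators of finite sets, then every array has gap zero. For $|\mathcal X|\ge\aleph_\omega$, this problem is not learnable in the model of Ben-David et al. (2019).

## 5 Conclusion

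We characterized the sample complexity of agnostic distillation over countable input spaces by finite arrays whose rows are easy and whose lines are hard. The same arrays characterize randomized proper learning with any bounded loss on such spaces.

The results have limitations. The algorithms are information-theoretic, and we make no claim about their running time. The upper and lower bounds use scales that differ by a factor of ten, which matters when the dimension grows very fast. Finally, we do not know whether the logarithmic dependence on $|\mathcal X|$ in Theorem 7 is optimal.

## A Results From the Literature

We use the minimax theorem for finite games, the Chernoff, Hoeffding and Pinsker inequalities, and the following results.

**Lemma S1 (Maximal form of Hoeffding's inequality).** Suppose that each of $Y_1,\dots,Y_T$ is, conditionally on a σ-field of its own, $1/m$ times a centered sum of at most $m$ independent $[0,1]$-valued variables. Then $\mathbb E\max_tY_t$ and $\mathbb E\max_t(-Y_t)$ are at most $\sqrt{\ln T/(2m)}$.

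**Theorem S2 (Convex order; Shaked and Shanthikumar, 2007, Section 3.A).** Let $Z,w\ge0$ have the same finite mean, with $\mathbb E(Z-t)_+\le\mathbb E(w-t)_+$ for all $t\ge0$. Then $\mathbb E\varphi(Z)\ge\mathbb E\varphi(w)$ for every concave Lipschitz function $\varphi$ on $[0,\infty)$.

**Theorem S3 (Januszkiewicz and Świątkowski, 2003; see Brukhim et al., 2022).** For every $d\ge2$, there is a finite graph with no induced 4-cycle, a partition of its vertices into independent sets $V_1,\dots,V_d$, and a nonempty family $B\subseteq V_1\times\dots\times V_d$ of cliques in which every line has at least two elements.

## B Proofs of the Main Results

The algorithm knows the teacher, so we fix $f$ throughout. We enumerate $\mathcal X$ and write $\mathcal X_M$ for its first $M$ elements, or for all of them if $M>|\mathcal X|$.

A *mixture* is a finite convex combination of vectors $\ell_g$. A *surrogate* is a pointwise limit of mixtures. For a finitely supported distribution $\mu$ on $d$-tuples of inputs, we set
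$$\mathrm{gap}(\mu)=\mathop{\mathbb E}_{b\sim\mu}\Big[\frac1d\sum_{i=1}^d\mathrm{opt}\big(\mu(\cdot\mid b_{-i})\big)-\mathrm{opt}(b)\Big].$$

### B.1 Three Lemmas

**Lemma S4 (From distributions to arrays).** Let $\mathcal Z$ be finite, $\mu$ a distribution on $\mathcal Z^d$, and $\eta>0$. There is an array whose symbols are copies of elements of $\mathcal Z$ such that, after identifying copies:

1. every row is in the support of $\mu$, and the law of a uniform row is within $\eta$ of $\mu$ in total variation;
2. the uniform law on every line $\Lambda_i(b)$ is within $\eta$ of $\mu(\cdot\mid b_{-i})$.

In particular, if $\mathcal Z\subseteq\mathcal X$, then $\mathrm{gap}(\mu)$ is a limit of gaps of arrays of order $d$.

*Proof.* Take $V=\mathcal Z\times[K]$. Include each tuple $((z_1,j_1),\dots,(z_d,j_d))$ independently with probability $\mu(z_1,\dots,z_d)$.

Fix a direction $i$, the symbols in the other positions, and an element $z_i$. The number of included completions by a copy of $z_i$ is binomial with mean $K\mu(z)$. It is within $K^{2/3}$ of its mean except with probability $2e^{-2K^{1/3}}$. There are at most $d|\mathcal Z|^dK^{d-1}$ such counts, so for large $K$ some outcome satisfies all these estimates.

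Counts with $\mu(z)=0$ vanish, and the others are $K\mu(z)(1+o(1))$ uniformly. Normalizing along a line gives the second claim. Summing over copies gives the first. ∎

The next lemma bounds the risk of a student by that of a surrogate plus a disagreement term controlled with unlabeled inputs. Bazinet et al. (2026) use this decomposition to certify networks. We control the disagreement with the initial-segment argument for countable EMX (Ben-David et al., 2019).

**Lemma S5 (From surrogates to students).** Given a surrogate $y$ and $t\ge1$ fresh inputs from $\mathcal D$, one can draw a student $\hat g$ with
$$\mathbb E\langle\mathcal D,\ell_{\hat g}\rangle\le\langle\mathcal D,y\rangle+\frac2{t+1}.$$

*Proof.* Let $M$ be the largest index among the $t$ inputs. Choose a mixture within $1/(t+1)$ of $y$ at every point of $\mathcal X_M$, and draw $\hat g$ from it. By exchangeability, a further input falls outside $\mathcal X_M$ with probability at most $1/(t+1)$. ∎

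**Lemma S6 (Arrays are hard).** If an array $B$ has order $d\ge\max\{60N(\varepsilon),240\ln(1/\varepsilon)\}$, then $\mathrm{gap}(B)<5\varepsilon$.

*Proof.* Let $n=N(\varepsilon)$, $p=29/30$ and $q=1/30$.

*The hard distribution.* Draw a uniform row $b$ and independent standard exponential weights $w_1,\dots,w_d$, as in the Bayesian bootstrap (Rubin, 1981). Set
$$W=\sum_iw_i\delta_{b_i},\qquad |W|=\sum_iw_i,\qquad \mathcal D=W/|W|.$$
Given the weights, draw independent counts $c_i\sim\mathrm{Poisson}(w_i/29)$, with total $T$. Marginally, the counts are i.i.d. and independent of $b$, and
$$\Pr(c_i=k)=pq^k,\qquad\mathbb E[w_i\mid c]=p(1+c_i).$$

List $c_i$ copies of each input $b_i$ in uniformly random order. Given $(b,w,T)$, this list is an i.i.d. sample from $\mathcal D$. If $T\ge n$, let $\hat g$ be the output of the algorithm on its first $n$ entries. Otherwise, let $\hat g$ be a fixed student.

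The total $T$ dominates a binomial variable with parameters $d$ and $q$, and $n\le dq/2$. Hence $\Pr(T<n)\le e^{-d/240}\le\varepsilon$. On this event, $\mathbb E[|W|\mid c]=p(d+T)\le d$. The guarantee of the algorithm therefore gives
$$\mathbb E\langle W,\ell_{\hat g}\rangle\le\mathbb E\,\mathrm{opt}(W)+2\varepsilon d.\tag{1}$$

*Splitting the posterior weights.* Given $(b,c)$, the output is independent of $w$. Define
$$u_i=p(1+c_i)-\tfrac p2\mathbf 1[c_i=0],\qquad \bar u=\mathbb Eu_i=1-\tfrac{p^2}2.$$
Then
$$\mathbb E\langle W,\ell_{\hat g}\rangle=\frac p2\sum_i\mathbb E\big[\mathbf 1[c_i=0]\,\ell_{\hat g}(b_i)\big]+\mathbb E\sum_iu_i\,\ell_{\hat g}(b_i).\tag{2}$$

*The first term.* Condition on $b_{-i}$ and on counts with $c_i=0$. The symbol $b_i$ is then uniform on its line and independent of $\hat g$. The first term of (2) is thus at least
$$\frac{p^2}2\sum_i\mathbb E\,\mathrm{opt}(\Lambda_i(b))
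=\frac{p^2d}2\big(\mathbb E\,\mathrm{opt}(b)+\mathrm{gap}(B)\big)
\ge\frac{p^2}2\big(\mathbb E\,\mathrm{opt}(W)+d\,\mathrm{gap}(B)\big),\tag{3}$$
where the last step is Jensen's inequality in $w$.

*The second term.* The variable $Z_i=u_i/\bar u$ has mean one. It takes its least value $a$ when $c_i=0$, and it is at most $2(1+c_i)$. For $0\le t\le a$, we have $\mathbb E(Z_i-t)_+=1-t\le e^{-t}$. For $t>a$, the inequality $z_+\le e^{z-1}$ gives
$$\mathbb E(Z_i-t)_+\le\sum_{k\ge1}q^ke^{2k+1-t}=\frac{e^3}{30-e^2}\,e^{-t}\le e^{-t}.$$
Since $\mathbb E(w_i-t)_+=e^{-t}$, Theorem S2 applies to $Z_i$ and $w_i$.

For fixed $b$, the map $z\mapsto\mathrm{opt}(\sum_iz_i\delta_{b_i})$ is concave and Lipschitz. Replacing the independent coordinates one at a time yields
$$\mathbb E\sum_iu_i\,\ell_{\hat g}(b_i)\ge\bar u\;\mathbb E\,\mathrm{opt}\Big(\sum_iZ_i\delta_{b_i}\Big)\ge\bar u\;\mathbb E\,\mathrm{opt}(W).\tag{4}$$

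Adding (3) and (4) and comparing with (1), we obtain $\mathrm{gap}(B)\le4\varepsilon/p^2<5\varepsilon$. ∎

### B.2 Proof of Theorem 4

**Lower bound.** Consider a $\gamma$-witness. Given $b_{-i}$, the symbol $b_i$ of a uniform row is uniform on its line. The line condition therefore gives $\mathbb E\,\mathrm{opt}(\Lambda_i(b))\ge\mathbb E\,r(b_i)+\gamma$. The row condition gives $\mathrm{opt}(b)\le\frac1d\sum_ir(b_i)$. The gap is thus at least $\gamma$, and Lemma S6 proves the first inequality.

**Upper bound.** Assume that $k=\dim_{\varepsilon/2}$ is finite. Set $\gamma'=5\varepsilon/8$ and $\eta=\varepsilon/24$. Let $R$ be the set of multiples of $1/\lceil8/\varepsilon\rceil$ in $[0,1]$. Call a sequence of pairs $z_j=(x_j,r_j)\in\mathcal X\times R$ *feasible* if some student has $\ell_g(x_j)\le r_j$ for all $j$.

**Claim.** One can assign a surrogate $y_\sigma$ to every multiset $\sigma$ of $k$ pairs so that the following holds. Every feasible sequence $z_1,\dots,z_n$ with $n>k$ has an index set $J$ of size $k$ with
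$$\sum_{j\notin J}\big(y_{z_J}(x_j)-r_j-\gamma'\big)\le0.\tag{5}$$

*Step 1: a finite game.* Fix $M$. Choose a finite set $\mathcal G_M\subseteq\mathcal G$ whose vectors approximate every $\ell_g$ within $\eta$ at all points of $\mathcal X_M$.

The maximizing player picks a feasible tuple $b=((x_i,r_i))_{i\le k+1}$ over $\mathcal X_M\times R$. The minimizing player picks a multiset $\sigma$ of $k$ such pairs and a student $g\in\mathcal G_M$. The payoff is
$$\sum_{i=1}^{k+1}\mathbf 1[b_{-i}=\sigma\text{ as multisets}]\,\big(\ell_g(x_i)-r_i-\gamma'\big).$$

Suppose that the value of this game is nonnegative. The payoff is invariant under permutations of $b$, so the maximizer has an exchangeable optimal strategy $\mu$. Testing it against every $(\sigma,g)$ shows that
$$\mathbb E_\mu[\ell_g(x_i)-r_i\mid b_{-i}]\ge\gamma'$$
for every $g\in\mathcal G_M$, every $i$ and every $b$ in its support.

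Apply Lemma S4 to $\mu$, using second coordinates as allowances. All rows of the resulting array are feasible. On each line, every student of $\mathcal G$ has average excess at least $\gamma'-\eta-2\eta=\varepsilon/2$. This is an $(\varepsilon/2)$-witness of order $k+1$, a contradiction.

*Step 2: the dual strategy compresses.* The value is therefore negative. Take an optimal strategy of the minimizer. Let $\lambda(\sigma)$ be the probability that it picks $\sigma$, and let $y^M_\sigma$ be the conditional mean of $\ell_g$ given $\sigma$. If $\lambda(\sigma)=0$, let $y^M_\sigma$ be any mixture. Every feasible tuple $b$ satisfies
$$\sum_{i=1}^{k+1}\lambda(b_{-i})\big(y^M_{b_{-i}}(x_i)-r_i-\gamma'\big)<0.$$

Now let $z_1,\dots,z_n$ be feasible, with inputs in $\mathcal X_M$. All its subsequences of length $k+1$ are feasible. Summing over them gives
$$\sum_{|J|=k}\lambda(z_J)\sum_{j\notin J}\big(y^M_{z_J}(x_j)-r_j-\gamma'\big)<0.$$
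The weights are nonnegative, so (5) holds for some $J$, with $y^M$ in place of $y$.

*Step 3: the limit.* There are countably many pairs $(\sigma,x)$. Along a diagonal subsequence of values of $M$, every $y^M_\sigma(x)$ converges, and the limits define surrogates $y_\sigma$. For a given feasible sequence, one of the finitely many sets $J$ works for infinitely many $M$ in this subsequence. Passing to the limit proves the claim.

*Step 4: the algorithm.* Draw $x_1,\dots,x_n$. For every $J$ of size $k$ and every $\rho\in R^J$, form the surrogate indexed by the pairs $(x_j,\rho_j)_{j\in J}$. Let $\hat y$ be the surrogate with the smallest average on the inputs outside its set $J$.

Fix any student $g$, and let $r_j$ be $\ell_g(x_j)$ rounded up to $R$. The resulting sequence is feasible. By (5), the smallest average is at most
$$\frac1{n-k}\sum_{j=1}^n\ell_g(x_j)+\frac\varepsilon8+\gamma'.$$
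Each candidate is independent of the inputs on which it is averaged. Lemma S1, followed by an infimum over $g$, gives
$$\mathbb E\langle\mathcal D,\hat y\rangle\le\mathrm{opt}(\mathcal D)+\frac{3\varepsilon}4+\frac k{n-k}+\sqrt{\frac{\ln\big(\binom nk|R|^k\big)}{2(n-k)}}.$$

The last two terms vanish for $k=0$. For $k\ge1$, the bound $\binom nk\le(en/k)^k$ shows that their sum is at most $\varepsilon/8$ for some $n=O(k\varepsilon^{-2}\ln(2/\varepsilon))$. Applying Lemma S5 with $t=\lceil16/\varepsilon\rceil$ completes the proof. ∎

### B.3 Proof of Theorem 6

The first inequality is Lemma S6. For the second, assume that $d=\mathrm{mdim}_{\varepsilon/2}+1$ is finite. By Lemma S4, every finitely supported $\mu$ on $\mathcal X^d$ has gap at most $\varepsilon/2$.

Fix $M$, and choose a finite $\mathcal G_M\subseteq\mathcal G$ that approximates all students within $1/M$ on $\mathcal X_M$. The maximizer picks $b\in\mathcal X_M^d$. The minimizer picks a map $\pi$ from multisets of $d-1$ inputs of $\mathcal X_M$ to $\mathcal G_M$. The payoff is
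$$\frac1d\sum_i\ell_{\pi(b_{-i})}(b_i)-\mathrm{opt}(b).$$
The maximizer again has an exchangeable optimal strategy $\mu$. Answering each multiset with the best student for the conditional law gives a payoff of at most $\mathrm{gap}(\mu)+1/M$. The value is therefore at most $\varepsilon/2+1/M$.

An optimal strategy of the minimizer defines mixtures $y^M_\sigma=\mathbb E\,\ell_{\pi(\sigma)}$. A diagonal limit, as in Step 3 above, gives surrogates with
$$\frac1d\sum_iy_{b_{-i}}(b_i)\le\mathrm{opt}(b)+\frac\varepsilon2\qquad\text{for all }b\in\mathcal X^d.$$
Take $b\sim\mathcal D^d$. By symmetry and Jensen's inequality,
$$\mathop{\mathbb E}_{S\sim\mathcal D^{d-1}}\langle\mathcal D,y_S\rangle\le\mathrm{opt}(\mathcal D)+\frac\varepsilon2.$$
Lemma S5 with $t=\lceil4/\varepsilon\rceil-1$ completes the proof. ∎

### B.4 Proof of Theorem 7

Let $d=\mathrm{mdim}_{5\varepsilon}+1$. By Lemma S4, every $\mathcal D$ satisfies
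$$\mathrm{opt}(\mathcal D)-\mathop{\mathbb E}_{S\sim\mathcal D^d}\mathrm{opt}(S)=\mathrm{gap}(\mathcal D^d)\le5\varepsilon.$$
Hence $M(5\varepsilon)\le d$, and Theorem 6 gives the first inequality.

For the second, we use the entropy conditioning argument of Raghavendra and Tan (2012) and the coupling of Marton (1986). Set
$$m=M(\varepsilon/4),\qquad t=\lfloor8\varepsilon^{-2}\ln|\mathcal X|\rfloor+1.$$
By Theorem 6, it suffices to show that every array $B$ of order $d>tm$ has gap below $\varepsilon/2$.

Let $X_1,\dots,X_d$ be the inputs of a uniform row, in uniformly random order. This sequence is exchangeable. Let $P_j$ be the law of $X_{j+1}$ given $X_1,\dots,X_j$. The law $P_{d-1}$ is a conditional average of uniform laws on lines, so concavity gives
$$\mathrm{gap}(B)\le\mathbb E\,\mathrm{opt}(P_{d-1})-\mathbb E\,\mathrm{opt}(X_1,\dots,X_d).\tag{6}$$

The entropies $h_j=H(X_{j+1}\mid X_1,\dots,X_j)$ are nonincreasing and lie in $[0,\ln|\mathcal X|]$. Some $k\in\{0,m,\dots,(t-1)m\}$ therefore has $h_k-h_{k+m}\le\ln|\mathcal X|/t$. For $k\le j<k+m$, exchangeability gives $\mathbb E\,\mathrm{KL}(P_j\|P_k)=h_k-h_j$. By Pinsker's and Jensen's inequalities,
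$$\mathbb E\,\mathrm{TV}(P_j,P_k)\le\sqrt{\ln|\mathcal X|/(2t)}<\varepsilon/4.$$

Couple $P_j$ and $P_k$ maximally, one step at a time. This produces a sequence $S'$ of $m$ inputs that are i.i.d. from $P_k$ given $X_1,\dots,X_k$. It differs from $(X_{k+1},\dots,X_{k+m})$ in an expected fraction of positions below $\varepsilon/4$. Therefore
$$\begin{aligned}
\mathbb E\,\mathrm{opt}(X_1,\dots,X_d)&\ge\mathbb E\,\mathrm{opt}(X_{k+1},\dots,X_{k+m})\\
&>\mathbb E\,\mathrm{opt}(S')-\varepsilon/4\\
&\ge\mathbb E\,\mathrm{opt}(P_k)-\varepsilon/2\\
&\ge\mathbb E\,\mathrm{opt}(P_{d-1})-\varepsilon/2 .
\end{aligned}$$
The first step uses concavity and exchangeability. The third uses $\beta(m)\le\varepsilon/4$. The last uses concavity and $P_k=\mathbb E[P_{d-1}\mid X_1,\dots,X_k]$. Together with (6), this proves the claim. ∎

## C Proofs for the Examples

### C.1 Proof of Proposition 8

The product of the $k$ groups shows that $\dim_\gamma\ge k$.

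Conversely, suppose that a witness has order $d>k$. Say that a symbol $v$ *pins* its group if $r(v)<1$. A student meeting this allowance agrees with the teacher at $v$, which determines the student on that group.

Take a row $b$ that pins as many groups as possible, and a student $g$ meeting its allowances. Since $d>k$, some $b_{-i}$ pins the same groups as $b$. Consider $v\in\Lambda_i(b)$ with $r(v)<1$. By maximality, its group is already pinned by $b_{-i}$. The student serving the modified row therefore coincides with $g$ on that group, so $\ell_g(v)=0$. Hence $\ell_g\le r$ on the whole line, contradicting the line condition.

Finally, regard each group as an instance and its two inputs as the two labels. The problem becomes agnostic binary classification on $k$ shattered points, whose sample complexity is $\Theta(k/\varepsilon^2)$ (Anthony and Bartlett, 1999). ∎

### C.2 Proof of Proposition 9

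For each $j$, take $k_j>\max\{60a_j,\,240\ln(5\cdot2^j)\}$ groups of size $2^j$. Then $\dim_{2^{-j}}\ge k_j$, and Theorem 4 gives $N(2^{-j}/5)\ge a_j$.

Now fix $\varepsilon$, and let $\mathcal X'$ be the finite union of the groups of size at most $2/\varepsilon$. In each of these groups, place the error of the student on an input that is least frequent in the sample. With $\hat{\mathcal D}$ the empirical distribution, the expected excess on $\mathcal X'$ is at most
$$\mathbb E\sum_{x\in\mathcal X'}|\hat{\mathcal D}(x)-\mathcal D(x)|\le\sqrt{|\mathcal X'|/n}.$$
In every other group, place the error uniformly at random. These groups contribute at most $\varepsilon/2$. Hence $N(\varepsilon)$ is finite. ∎

### C.3 Proof of Theorem 10

Let $\mathcal X$ be the vertex set of the disjoint union of the graphs of Theorem S3. This union has no induced 4-cycle. The students are the indicators of its cliques.

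*Part 1.* Each family $B$ of Theorem S3 is a $(1/2)$-witness with zero allowances. Indeed, its rows are cliques, and a clique contains at most one vertex of each line. Theorem 4 then gives $N(1/10)=\infty$.

*Part 2.* We use graph containers (Kleitman and Winston, 1982), which Blais and Seth (2023) applied to clique testing. Fix $\mathcal D$ and an integer $t\ge1$. Let $\omega=1-\mathrm{opt}(\mathcal D)$ be the supremum of the masses of cliques. Write $\Gamma(x)$ for the closed neighborhood of $x$. For a finite set $A$ of vertices, define
$$U_A=\bigcap_{x\in A}\Gamma(x),\qquad C_A=\{x\in U_A:\mathcal D(U_A\setminus\Gamma(x))\le1/t\},$$
with $U_\emptyset=\mathcal X$.

We claim that $\mathcal D(C_A)\le\omega+2/t$. This is clear if $C_A$ is a clique. Otherwise, it contains two nonadjacent vertices $x,x'$. Their common neighborhood is a clique, since there is no induced 4-cycle. This clique contains all of $U_A$ except a set of mass at most $2/t$, which proves the claim.

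Next, every clique $K$ lies in $C_A$ for some $A\subseteq K$ with $|A|\le t$. Start from $A=\emptyset$. While some $x\in K$ has $\mathcal D(U_A\setminus\Gamma(x))>1/t$, add it to $A$. Each step removes more than $1/t$ of mass from $U_A$, and $K\subseteq U_A$ throughout. The process thus stops within $t$ steps, with $K\subseteq C_A$.

Apply this to the cliques contained in a sample $S$ of size $m$. There are at most $(m+1)^t$ choices of sample positions for $A$, and $C_A$ is independent of the other positions. Lemma S1 gives
$$\mathbb E[1-\mathrm{opt}(S)]\le\omega+\frac2t+\frac tm+\sqrt{\frac{t\ln(m+1)}{2m}}.$$
Choosing $t=\lceil(m/\ln(m+1))^{1/3}\rceil$ proves the bound on $\beta(m)$.

*Part 3.* Let $B=A_1\times\dots\times A_d$, and let $\mathcal D$ be the average of the uniform laws on the sets $A_i$. By concavity, $\mathrm{opt}(\mathcal D)\ge\frac1d\sum_i\mathrm{opt}(A_i)$.

Draw a uniform row $b$ and independent uniform indices $i_1,\dots,i_m$. By concavity again, $\mathbb E\,\mathrm{opt}(b_{i_1},\dots,b_{i_m})\le\mathbb E\,\mathrm{opt}(b)$. Whenever an index repeats, replace that entry by a fresh uniform element of the same set. This changes an expected fraction of at most $m/d$ of the entries, and produces an i.i.d. sample from $\mathcal D$. Hence
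$$\mathrm{gap}(B)\le\beta(m)+\frac md.$$
With $m=\lceil\sqrt d\rceil$, the right side tends to zero as $d$ grows, by Part 2. ∎
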